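# A Short Proof of the Corrected Scaled Relative Graph Separation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the feedback stability theorem of Chaffey, Forni and Sepulchre in its corrected form, where both operators have finite incremental gain and their Scaled Relative Graphs (SRGs) remain a positive distance apart as the feedback is switched on. The gain bound follows from Pythagoras' theorem. Solutions exist because an input with no solution would produce such an input for the open loop. No SRG sum rule, chord property, small gain theorem or fixed point theorem is used. The argument also applies when the feedback operator is only locally Lipschitz.

## I. Introduction

The distance from a Nyquist diagram to the critical point measures the robustness of a linear feedback loop. Chaffey, Forni and Sepulchre [1] carried this idea over to nonlinear operators, using the Scaled Relative Graph of Ryu, Hannah and Yin [2]. Their main result [1, Thm. 2] concerns an operator $H_1$ of finite incremental gain in negative feedback with an operator $H_2$. Suppose that $\mathrm{SRG}(H_1)^{-1}$ is separated from $-\tau\,\mathrm{SRG}(H_2)$ for every $\tau\in(0,1]$, after one of the two sets has been enlarged to contain its vertical chords. The conclusion is that the loop has a solution for every input, and that its incremental gain is at most the reciprocal of the distance at $\tau=1$.

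As printed in [1], the theorem asks only that the sets be disjoint, and places no regularity condition on $H_2$. In that form it is false. Chaffey, Kharitenko, Forni and Sepulchre [3, Cor. 1] corrected it by requiring a uniformly positive distance between the sets and finite incremental gain of $H_2$.

The proof in [3] is the simplest complete proof that we know. It obtains the gain bound from the SRG rules for inverses and sums, and the sum rule requires the chord property. For existence, it derives an incremental small gain theorem from Banach's fixed point theorem, rewrites the loop as a nest of loops, and solves these one after another. Chen, Khong and Sepulchre [4] showed, by a case analysis on gain and phase, that stability does not require the chord property, and they treat unbounded systems in [4], [5]. Both papers assume that the loop is well posed, so they do not give the existence part of the theorem.

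The purpose of this paper is to prove the whole corrected theorem, including existence and the stated gain bound, directly from the definitions (Theorem 1). There are two simplifications. First, the gain bound requires no knowledge of the SRG of a sum. One inequality between two increments suffices, and it holds for arbitrary relations. Second, no solution has to be constructed. From an input for which the loop has no solution, we write down an input for which a slightly weaker loop has no solution. This leads back to the open loop, where there is no such input.

The second argument is local. It therefore also proves the theorem for locally Lipschitz $H_2$, whose SRG may be unbounded (Theorem 2). This recovers part of the generality that was given up in the correction.

Several ingredients are borrowed. Scaling the feedback by $\tau$ is the classical method of continuity, used in [1], [3] following Megretski and Rantzer [6]. Splitting an increment into parallel and orthogonal parts underlies the sum rule in [2] and [3, Lemma 4]. Choosing an almost nearest point of a closed range is the device of Riesz's lemma [7]. Related arguments are standard in linear perturbation theory [8, Ch. IV] and in the theory of normally solvable nonlinear operators (see, for example, [9]).

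Sections II and III give the definitions, and Section IV contains the proofs. Sections V and VI show that neither positive distance nor regularity of $H_2$ can simply be omitted. Section VII treats a feedback operator of infinite gain, and Section VIII concludes.

## II. Background and preliminaries

Let $\mathcal L$ be a real or complex Hilbert space, for example the space $L_2$ of square-integrable signals on $[0,\infty)$. A *relation* is a set $H\subseteq\mathcal L\times\mathcal L$ of input/output pairs. Its inverse $H^{-1}$ is obtained by exchanging input and output. We reserve the word *operator* for a single-valued map defined on all of $\mathcal L$, and identify it with its graph.

An *increment* of $H$ is a difference $(x,v)$ of two pairs in $H$. The relation has *incremental gain bound* $\lambda$ if $\|v\|\le\lambda\|x\|$ for every increment, and *finite incremental gain* if such a $\lambda<\infty$ exists. An operator is *locally Lipschitz* if every point has a neighbourhood on which it has finite incremental gain. Such an operator is continuous.

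## III. Scaled relative graphs

The set $\mathrm{SRG}(H)$ is built from the increments $(x,v)$ of $H$. An increment with $x\neq0$ contributes the points

$$
\frac{\|v\|}{\|x\|}\exp(\pm j\theta),\qquad \theta=\arccos\frac{\operatorname{Re}\langle x,v\rangle}{\|x\|\,\|v\|},
$$

read as $0$ when $v=0$. An increment with $x=0$ and $v\ne0$ contributes $\infty$.

We write $\mathrm{SRG}(H)^{-1}$ for the set obtained by inverting each modulus and keeping each angle, with $0$ and $\infty$ exchanged. Exchanging $x$ and $v$ has exactly this effect, so this set equals $\mathrm{SRG}(H^{-1})$.

We will use Cartesian coordinates. For $x\ne0$, put $\alpha=\operatorname{Re}\langle x,v\rangle/\|x\|^2$ and write

$$
v=\alpha x+\|x\|\,p,\qquad \operatorname{Re}\langle x,p\rangle=0. \tag{1}
$$

The points contributed by $(x,v)$ have real part $\alpha$ and squared modulus $\alpha^2+\|p\|^2$. They are therefore $\alpha\pm j\|p\|$.

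## IV. Feedback analysis with scaled relative graphs

For $\tau\in[0,1]$, the negative feedback interconnection of $H_1$ and $\tau H_2$, with input $u$ and output $y$, is described by

$$
u=e+\tau w,\qquad (e,y)\in H_1,\qquad (y,w)\in H_2. \tag{2}
$$

Its *margin* is the distance between $\mathrm{SRG}(H_1)^{-1}$ and $-\tau\,\mathrm{SRG}(H_2)$:

$$
r_\tau=\inf\big\{|a+\tau b| : a\in \mathrm{SRG}(H_1)^{-1},\ b\in \mathrm{SRG}(H_2),\ a,b\neq\infty\big\}.
$$

We use the conventions $\inf\varnothing=\infty$ and $1/\infty=0$.

### A. The gain bound

**Lemma 1.** *Let $H_1,H_2$ be arbitrary relations with $r_\tau>0$. Then the difference of any two solutions of (2) satisfies $\|\Delta y\|\le\|\Delta u\|/r_\tau$.*

*Proof.* We may assume that $\Delta y\neq0$. As in (1), write

$$
\Delta e=\alpha\,\Delta y+\|\Delta y\|\,p,\qquad \Delta w=\beta\,\Delta y+\|\Delta y\|\,q .
$$

Then $a=\alpha+j\|p\|$ lies in $\mathrm{SRG}(H_1)^{-1}$, and $b=\beta-j\|q\|$ lies in $\mathrm{SRG}(H_2)$. Since $\Delta u=\Delta e+\tau\Delta w$, Pythagoras' theorem and the triangle inequality give

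$$
\frac{\|\Delta u\|^2}{\|\Delta y\|^2}
=(\alpha+\tau\beta)^2+\|p+\tau q\|^2
\ge(\alpha+\tau\beta)^2+\big(\|p\|-\tau\|q\|\big)^2
=|a+\tau b|^2\ge r_\tau^2. \qquad\blacksquare
$$

### B. The feedback stability theorem

**Theorem 1.** *Let $H_1,H_2$ be operators on $\mathcal L$ with finite incremental gain, and suppose that $r_\tau>0$ for each $\tau\in(0,1]$. Then the loop (2) with $\tau=1$ has exactly one solution for every $u\in\mathcal L$, and the operator $u\mapsto y$ has incremental gain bound $1/r_1$.*

*Proof.* Lemma 1 gives the gain bound and the uniqueness of $y$, hence of $w$ and $e$. It remains to prove existence. Put

$$
L=H_2H_1,\qquad F_\tau=I+\tau L,\qquad R_\tau=F_\tau(\mathcal L).
$$

Then $R_\tau$ is the nonempty set of inputs for which (2) has a solution, and $R_0=\mathcal L$. We must show that $R_1=\mathcal L$.

Let $\gamma,\lambda>0$ be incremental gain bounds for $H_1,H_2$. In the definition of the margin, $|a|\ge1/\gamma$ and $|b|\le\lambda$. Hence $r_0\ge1/\gamma$ and $r_\tau\le r_\sigma+\lambda|\tau-\sigma|$. The margin is thus positive and continuous on $[0,1]$, or identically infinite, so it has a lower bound $r\in(0,\infty)$. Fix a positive integer $N$ with $h:=1/N\le r/(2\lambda)$.

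*Step 1: each $R_\tau$ is closed.* Let $u_n=F_\tau e_n\to u$. By Lemma 1, the outputs $y_n=H_1e_n$ form a Cauchy sequence, with some limit $y$. Then $e_n=u_n-\tau H_2y_n$ converges to $e:=u-\tau H_2y$, and $F_\tau e=u$ by continuity.

*Step 2: if $R_\tau\ne\mathcal L$ and $\sigma=\tau-h\ge0$, then $R_\sigma\neq\mathcal L$.* Take $u\notin R_\tau$. By Step 1, its distance $d$ from $R_\tau$ is positive. Choose $e$ with $\|u-F_\tau e\|<2d$. We claim that

$$
u':=u-hLe\notin R_\sigma .
$$

Suppose instead that $u'=F_\sigma e'$. Since $F_\tau=F_\sigma+hL$, we have

$$
F_\tau e'-u=h\,(Le'-Le),\qquad F_\sigma e'-F_\sigma e=u-F_\tau e .
$$

The first identity, followed by Lemma 1 at $\sigma$ and the second identity, gives

$$
d\le\|F_\tau e'-u\|
\le h\lambda\,\|H_1e'-H_1e\|
\le\frac{h\lambda}{r}\,\|u-F_\tau e\|<d. \tag{3}
$$

This contradiction proves the claim.

If $R_1\neq\mathcal L$, then $N$ applications of Step 2 give $R_0\ne\mathcal L$, which is false. $\blacksquare$

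The theorem is stated in [1] for classes of operators, the SRG of a class being the union of the SRGs of its members. That form follows at once.

**Corollary 1.** *Let $\mathcal H_1,\mathcal H_2$ be classes of operators on $L_2$ with finite incremental gain, and let $\bar{\mathcal H}_2$ be any class of relations containing $\mathcal H_2$. Suppose that the distance between $\mathrm{SRG}(\mathcal H_1)^{-1}$ and $-\tau\,\mathrm{SRG}(\bar{\mathcal H}_2)$ is positive for each $\tau\in(0,1]$, and let $r_m$ be its value at $\tau=1$. Then the feedback interconnection of any $H_1\in\mathcal H_1$ and $H_2\in\mathcal H_2$ maps $L_2$ to $L_2$, with incremental gain bound $1/r_m$.*

*Proof.* Passing to subsets cannot decrease a distance. Hence $r_\tau>0$ and $r_1\ge r_m$, and Theorem 1 applies. $\blacksquare$

The same observation gives [3, Cor. 1], whose hypothesis is a uniform lower bound on the distance after chords have been added to $\mathrm{SRG}(H_2)$.

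### C. Feedback operators with unbounded SRGs

Inequality (3) uses the gain of $H_2$ only between two outputs, and these are close together when $d$ is small. A local bound is therefore enough.

**Theorem 2.** *Let $H_1$ be an operator on $\mathcal L$ with finite incremental gain, and let $H_2$ be a locally Lipschitz operator on $\mathcal L$. If $r_\tau>0$ for each $\tau\in(0,1]$, then the conclusions of Theorem 1 hold.*

*Proof.* Lemma 1, the bound $r_0\ge1/\gamma$ and Step 1 are unchanged. Suppose that $R_1\ne\mathcal L$. Since $\mathcal L$ is connected, the nonempty closed set $R_1$ contains a boundary point $F_1e_*$.

Choose an open neighbourhood $U$ of $y_*=H_1e_*$ on which $H_2$ has an incremental gain bound $\lambda>0$. The margins of the pair $H_1$, $H_2|_U$ are at least $r_\tau$, so they are positive. As before, they have a common lower bound $r\in(0,\infty)$ on $[0,1]$. Fix $h=1/N\le r/(2\lambda)$. By Lemma 1 for this pair, (3) is valid whenever $H_1e$ and $H_1e'$ lie in $U$.

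Let $\sigma=\tau-h\ge0$. We show that if $F_\tau e_*$ is a limit of inputs $u_n\notin R_\tau$, then $F_\sigma e_*$ is a limit of inputs outside $R_\sigma$. Construct $d_n$, $e_n$ and $u_n'$ from $u_n$ as in Step 2. Then $d_n\to0$, so $F_\tau e_n\to F_\tau e_*$. Lemma 1 gives $H_1e_n\to y_*$, and therefore

$$
u_n'=u_n-hLe_n\to F_\tau e_*-hLe_*=F_\sigma e_* .
$$

For all large $n$, the closed ball of radius $2d_n/r_\sigma$ about $H_1e_n$ lies in $U$. If $u_n'=F_\sigma e'$ for such an $n$, then

$$
\|F_\sigma e'-F_\sigma e_n\|=\|u_n-F_\tau e_n\|<2d_n,
$$

so Lemma 1 places $H_1e'$ in that ball. Now (3) gives a contradiction. Hence $u_n'\notin R_\sigma$ for all large $n$.

Applying this $N$ times, starting at $\tau=1$, produces inputs outside $R_0=\mathcal L$, which is impossible. $\blacksquare$

Consequently, Corollary 1 also holds when the members of $\mathcal H_2$ are only locally Lipschitz.

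## V. Example 1: a delay with disjoint SRGs

In all three examples, signals are real and scalar.

It is shown in [3, Ex. 1] that disjoint SRGs with $r_1=0$ may give infinite incremental gain. Disjointness is insufficient even if $r_1>0$. Let $D$ be the unit delay on $L_2$, and take $H_1=2D$ and $H_2=I$.

The delay preserves norms. Moreover, $Dx=\pm x$ forces $x$ to vanish on $[0,1)$, then on $[1,2)$, and so on. Hence $\mathrm{SRG}(H_1)^{-1}$ lies on the circle of radius $1/2$ and contains no real point. It is disjoint from $-\tau\,\mathrm{SRG}(I)=\{-\tau\}$, which contains its chords, and $r_1\ge1/2$.

However, if $u$ is the indicator function of $[0,1)$, the equation $e+2De=u$ forces $e=(-2)^k$ on $[k,k+1)$. There is no solution in $L_2$.

Since $r_\tau\ge|\tau-1/2|$, the hypothesis of Theorem 1 fails only at $\tau=1/2$. The failure is detected if limit points are added to the SRG, as is done for sinusoidal inputs to LTI systems in [1, Sec. V].

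## VI. Example 2: feedback with a relay

Positive distance does not give existence for an arbitrary $H_2$. Take $H_1=I$ and $(H_2y)(t)=\phi(y(t))$, where $\phi(s)=1$ for $s\ge1$ and $\phi(s)=0$ otherwise. Since $|\phi(s)|\le|s|$, this is an operator on $L_2$.

As $\phi$ is nondecreasing, $\mathrm{SRG}(H_2)$ lies in the closed right half plane. So $r_\tau\ge1$ for all $\tau$, even after chords are added. But $s+\phi(s)$ takes no value in $[1,2)$, so the loop has no solution when $u=3/2$ on $[0,1]$.

Thus the gain bound of [1, Thm. 2] holds on the domain of the loop in its original generality, by Lemma 1. The existence statement needs an assumption on $H_2$.

## VII. Example 3: an energy-dependent feedback gain

Consider the causal operator

$$
(H_2y)(t)=y(t)E_y(t),\qquad E_y(t)=\int_0^t y(s)^2\,ds .
$$

If $\|y\|,\|y'\|\le M$, then $E_y\le M^2$ and $|E_y-E_{y'}|\le2M\|y-y'\|$. So $H_2$ has incremental gain bound $3M^2$ on this ball, and is locally Lipschitz. Since $H_2(cy)=c^3H_2y$, it has no finite gain, incremental or otherwise, and the results of [3] do not apply.

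Given $y,v\in L_2$, put $x=y+cv$ with $c$ real. Then

$$
\frac{d}{dc}\langle v,H_2x\rangle
=\int_0^\infty v^2E_x\,dt+2\int_0^\infty v(t)x(t)\int_0^t v(s)x(s)\,ds\,dt
=\int_0^\infty v^2E_x\,dt+\langle v,x\rangle^2\ge0 .
$$

Integrating over $c\in[0,1]$ shows that $\mathrm{SRG}(H_2)$ lies in the closed right half plane.

Let $H_1$ be any operator with incremental gain bound $\mu$ whose increments satisfy $\langle\Delta e,\Delta y\rangle\ge\epsilon\|\Delta e\|^2$, where $\epsilon>0$. Every finite point of $\mathrm{SRG}(H_1)^{-1}$ has real part $\langle\Delta e,\Delta y\rangle/\|\Delta y\|^2\ge\epsilon/\mu^2$. Hence $r_\tau\ge\epsilon/\mu^2$ for all $\tau$. By Theorem 2, the loop maps $L_2$ to $L_2$ with incremental gain bound $\mu^2/\epsilon$. This is the passivity bound stated in [1, Cor. 2].

## VIII. Conclusions

The corrected SRG separation theorem follows from Pythagoras' theorem, one Cauchy sequence and inequality (3). The proof works in any Hilbert space, needs no chord property, and extends to locally Lipschitz feedback operators.

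Example 2 shows that the theorem fails for general discontinuous $H_2$. We have not determined whether continuity of $H_2$ alone is sufficient, with or without the chord property.
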